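# A Direct Proof of the Guarantees of the Last Particle Robustness Test

Claude

*Autonomous unpublished manuscript*

## Abstract

The robustness test of Tit, Furon and Rousset relies on two facts. The levels of the Last Particle simulation form a Poisson process when resampling is exact, and the resulting Gamma law is recovered exponentially fast when resampling uses a Markov chain. We derive both from one lower bound on the joint density of the levels. Its proof is a cancellation: the normalizing constant of each new particle cancels the weight of the particle it replaces. The argument needs no independence between particles, no superposition of point processes and no coupling. It also gives an explicit error bound for the implemented test.

## 1 Introduction

A classifier exposed to random input corruptions may fail with a probability far too small for crude Monte Carlo. Tit et al. [2021] test whether this probability is below a critical level with the Last Particle simulation of Guyader et al. [2011].

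**Robustness assessment** Let $\pi_0$ be the distribution of the corrupted input on $\mathbb R^n$, and let $h:\mathbb R^n\to\mathbb R$ be a measurable score. The failure probability is $p:=\pi_0(h>0)$. The simulation moves $N$ particles through levels $L_1\le L_2\le\cdots$, and the network is certified if $L_m\le0$. The natural scale for the levels is the non-decreasing function

$$\Lambda(\ell):=-\log\pi_0(h>\ell)\in[0,\infty].\tag{1}$$

**The guarantees** The theory in [Tit et al., 2021] has three parts.

- *Their Theorem 1*, quoted from Guyader et al. [2011]: under exact resampling, the $\Lambda(L_k)$ are the arrival times of a Poisson process of rate $N$.
- *Their Propositions 1–3*: the resulting error probabilities, and the choice of $m$.
- *Their Proposition 4*, which carries the paper's long proof: with $t$ Markov steps in place of exact resampling, the distribution function of $\Lambda(L_m)$ tends to that of the Gamma law $\Gamma(m,N)$ exponentially fast in $t$ at each point.

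**This work** proves all three parts under the same hypotheses, from one density computation. The only outside fact used, beyond the rules of conditioning, is the probability integral transform.

## 2 Related work

This section recalls the existing proofs and the ideas we borrow.

**Proof by lack of memory** Guyader et al. [2011] use the fact that, on the scale $\Lambda$, the overshoots of the particles above the current level are again i.i.d. exponential after each iteration, independently of the past levels. Bréhier et al. [2015] detail this induction for any number of killed particles. The same mechanism underlies nested sampling [Skilling, 2006]. Simonnet [2016] takes a combinatorial approach in discrete spaces, which also covers scores with atoms.

**Proof by superposition** Huber and Schott [2014] show that a single particle traces a Poisson process of rate 1. Walter [2015] observes that the $N$ particles follow independent copies of this process, and applies the superposition theorem. This is the shortest earlier proof we know for exact resampling. It does not apply to the implemented algorithm, where each new particle starts from a copy of another.

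**Proof by coupling** To reach the implemented algorithm, Tit et al. [2021, App. E] take the Poisson law as given. They couple the proposals, then the real and idealized particle systems, and show by induction that the two systems agree with high probability.

**Borrowed ideas and comparison** On the scale $\Lambda$, the exact simulation is an exponential life test with replacement [Epstein, 1954], and our cancellation is a form of the classical likelihood computation for such tests. Lemma 1 is Doeblin's argument [Meyn and Tweedie, 1993, Ch. 16], with the invariance property used by Guyader et al. [2011] and the constant found by Tit et al. [2021]. Both computations are written out below.

Our contribution is to carry out the likelihood computation with *lower bounds only*. It then applies directly to dependent particles, so it replaces both the proof of the Poisson law and the coupling. We never need to identify the law of the surviving particles, rule out ties, or build a second particle system.

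## 3 Our approach to the guarantees

Sect. 3.1 proves the density bound and the Poisson law. Sect. 3.2 applies them to the test.

Throughout, $h(\mathbf X)$ has no atom when $\mathbf X\sim\pi_0$. This standard hypothesis is implicit in [Tit et al., 2021]. It is necessary, since otherwise $\Lambda(L_1)$ has an atom. For measures, $\nu\ge\nu'$ means $\nu(A)\ge\nu'(A)$ for every Borel set $A$.

### 3.1 The Last Particle simulation

When $\Lambda(\ell)<\infty$, write $\mu_\ell:=\pi_0(\,\cdot\mid h>\ell)$. By the probability integral transform, $\Lambda\circ h$ has density $e^{-y}$ on $(0,\infty)$ under $\pi_0$. The set $\{\Lambda\circ h>\Lambda(\ell)\}$ is contained in $\{h>\ell\}$, and both have mass $e^{-\Lambda(\ell)}$. Conditioning on either is therefore the same, and

$$\text{under }\mu_\ell,\quad \Lambda\circ h\ \text{ has density }\ e^{\Lambda(\ell)-y}\ \text{ on }(\Lambda(\ell),\infty).\tag{2}$$

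Alg. 1 numbers the particles in order of birth. We let it run forever, since early stopping does not change the decision of the test.

---
**Algorithm 1** Last Particle simulation

1. Draw $\mathbf X_1,\dots,\mathbf X_N$ i.i.d. from $\pi_0$.
2. For $k=1,2,\dots$:
   - kill a living particle of lowest score, breaking ties arbitrarily, and call its score $L_k$;
   - call a sampler to create a particle $\mathbf X_{N+k}$ of score at least $L_k$.
---

Put $Y_j:=\Lambda(h(\mathbf X_j))$ and $T_k:=\Lambda(L_k)$. Given a measurable $c:[0,\infty)\to[0,1]$, we say that the sampler has *quality* $c$ if, whenever $T_k<\infty$,

$$\mathbb P(\mathbf X_{N+k}\in\cdot\mid\text{everything before the $k$-th call})\ \ge\ c(T_k)\,\mu_{L_k}.\tag{3}$$

Exact resampling is the case $c\equiv1$.

**Theorem 1.** *If the sampler has quality $c$, then for every $m\ge1$,*

$$\mathrm{Law}(T_1,\dots,T_m)\ \ge\ \Big(\prod_{k<m}c(u_k)\Big)\,N^me^{-Nu_m}\,\mathbb 1(0<u_1<\dots<u_m)\,du.\tag{4}$$

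*Under exact resampling, equality holds and the $T_k$ are the arrival times of a Poisson process of rate $N$.*

*Proof.* As $\Lambda$ is non-decreasing, iteration $k$ removes the smallest living $Y$-value, and this value is $T_k$. So $T_k$ is a function of $Y_1,\dots,Y_{N+k-1}$. By (2) and (3), the law of $Y_{N+k}$ given these variables is at least $c(T_k)e^{T_k-y}dy$ on $(T_k,\infty)$.

A *kill order* is a sequence $d=(d_1,\dots,d_m)$ of distinct indices with $1\le d_k\le N+k-1$. There are $N$ choices for each entry, hence $N^m$ kill orders. Let $D_d$ be the set of $y\in\mathbb R^{N+m-1}$ such that, with $u_k:=y_{d_k}$,

$$0<u_1<\dots<u_m,\qquad y_j>u_m\ \text{ for the $N-1$ indices } j\notin d.$$

These sets are disjoint, because $d$ lists the $m$ smallest coordinates in order.

If $(Y_j)_{j<N+m}=y\in D_d$, then $T_k=u_k$ for $k\le m$, since the $k$-th smallest coordinate is born before iteration $k$. Also $y_{N+k}>u_k$ for $k<m$, since $N+k\notin\{d_1,\dots,d_k\}$. Multiplying the successive conditional bounds, the law of $(Y_j)_{j<N+m}$ dominates on $D_d$ the density

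$$\prod_{j\le N}e^{-y_j}\prod_{k<m}c(u_k)\,e^{u_k-y_{N+k}}\;=\;\Big(\prod_{k<m}c(u_k)\Big)\,e^{-u_m}\prod_{j\notin d}e^{-y_j},\tag{5}$$

where each $e^{u_k}$ has cancelled $e^{-y_{d_k}}$. Integrating the $N-1$ variables $y_j$, $j\notin d$, over $(u_m,\infty)$ leaves $e^{-Nu_m}\prod_{k<m}c(u_k)$. Summing over the $N^m$ kill orders gives (4).

If $c\equiv1$, the density in (4) equals $\prod_{k\le m}Ne^{-N(u_k-u_{k-1})}$, with $u_0=0$. This is the density of the partial sums of $m$ independent exponential variables of rate $N$. Both sides of (4) then have mass one, so they are equal. $\square$

### 3.2 Robustness assessment as a test and as a certification

The distribution function of $\Gamma(m,N)$, with shape $m$ and rate $N$, is

$$F_m(a):=\frac1{(m-1)!}\int_0^{Na}v^{m-1}e^{-v}dv=\frac{\gamma(m,Na)}{\Gamma(m)}.$$

The test certifies on the event $\mathsf{Cert}:=\{L_m\le0\}$. We have $\Lambda(0)=-\log p$, and for every $\ell$ the monotonicity of $\Lambda$ gives

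$$\{T_m<\Lambda(\ell)\}\subset\{L_m\le\ell\}\subset\{T_m\le\Lambda(\ell)\}.\tag{6}$$

Fix a critical probability $p_c\in(0,1)$ and a significance level $\alpha\in(0,1)$.

**Proposition 1** ([Tit et al., 2021, Props. 1–3]).¹ *Under exact resampling:*

1. *The false positive probability, for $p>p_c$, is $F_m(-\log p)$.*
2. *The false negative probability, for $p<p_c$, is $1-F_m(-\log p)$. It vanishes at $p=0$, so the test is complete.*
3. *There is an $m$ with $F_m(-\log p_c)\le\alpha$. For any such $m$, $\mathbb P(\mathsf{Cert})\le\alpha$ whenever $p\ge p_c$.*

*Proof.* Theorem 1 gives $T_m\sim\Gamma(m,N)$, so (6) yields $\mathbb P(\mathsf{Cert})=F_m(-\log p)$, including when $p=0$. This proves 1 and 2. For 3, note that $F_m$ is increasing and that $F_m(a)\le(Na)^m/m!\to0$ as $m\to\infty$. $\square$

¹ We correct two misprints: the integrands $t^m$ in their Eqs. (4) and (6) should read $t^{m-1}$, and $\Gamma(N,m)$ in their Prop. 4 should read $\Gamma(m,N)$.

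## 4 Sampling procedures

This section treats the implemented sampler, for $N\ge2$. We compute its quality and apply Theorem 1.

### 4.1 Reversible proposals

Let $(K_s)_{s\ge s_0}$ be Markov kernels on $\mathbb R^n$, indexed by a strength $s$. The hypotheses of [Tit et al., 2021, Prop. 4], as made precise in their App. E, are that each $K_s$ is reversible with respect to $\pi_0$ and that, for some $\delta\in(0,1]$,

$$K_s(\mathbf x,\cdot)\ge\delta\,\pi_0\qquad\text{for all }\mathbf x\text{ and all }s\ge s_0.\tag{7}$$

---
**Algorithm 2** Sampling one particle at level $\ell$

1. Choose a surviving particle $\mathbf x$ and a strength $s\ge s_0$.
2. Repeat $t$ times: draw $\mathbf z\sim K_s(\mathbf x,\cdot)$, and set $\mathbf x\leftarrow\mathbf z$ if $h(\mathbf z)>\ell$.
3. Return $\mathbf x$ as the new particle.
---

The choices in line 1 may depend on the past in any way. This includes a uniformly drawn survivor and a strength tuned between calls.

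**Lemma 1.** *Alg. 2 has quality $c_t(u):=1-(1-\delta e^{-u})^t$.*

*Proof.* Condition on the past and on line 1. Put $S:=\{h>\ell\}$, $q:=\pi_0(S)=e^{-\Lambda(\ell)}>0$ and $\mu:=\mu_\ell$. One step has kernel

$$M(\mathbf x,A)=K_s(\mathbf x,A\cap S)+K_s(\mathbf x,S^c)\,\mathbb 1(\mathbf x\in A)\ \ge\ \delta q\,\mu(A).$$

For $A\subset S$, reversibility gives $\int K_s(\mathbf x,A)\,\mu(d\mathbf x)=\int_AK_s(\mathbf x,S)\,\mu(d\mathbf x)$. Adding the rejection term gives $\mu M(A)=\mu(A)$. As $\mu(S)=1$, we get $\mu M=\mu$.

Now suppose that a probability measure $\nu$ satisfies $\nu\ge(1-r)\mu$ with $r\in[0,1]$. The difference has mass $r$, so

$$\nu M\ \ge\ (1-r)\mu+r\delta q\,\mu=\big(1-r(1-\delta q)\big)\mu .$$

Start from $r=1$ and apply this $t$ times. $\square$

### 4.2 Exponential convergence

**Proposition 2** ([Tit et al., 2021, Prop. 4], with explicit constants). *Run Alg. 1 with Alg. 2. For all $m,t\ge1$ and $a\in[0,\infty)$,*

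$$\big|\mathbb P(T_m\le a)-F_m(a)\big|\ \le\ (m-1)\,(1-\delta e^{-a})^t.\tag{8}$$

*The same bound holds with $\mathbb P(L_m\le\ell)$ in place of $\mathbb P(T_m\le a)$ when $a=\Lambda(\ell)$.*

*Proof.* Put $\theta:=c_t(a)^{m-1}$ and $T_0:=0$. Consider the event $\{T_m<a\}$, and the events $\{T_{k-1}\le a<T_k\}$ for $1\le k\le m$, which partition $\{T_m>a\}$. Apply (4) to each of them, with $k$ in place of $m$ for the latter. Every factor $c_t(u_j)$ that occurs has $u_j\le a$, so it is at least $c_t(a)$. Each event thus has at least $\theta$ times its probability under the Poisson law. Hence $\mathbb P(T_m<a)\ge\theta F_m(a)$ and $\mathbb P(T_m>a)\ge\theta(1-F_m(a))$, that is,

$$\theta F_m(a)\ \le\ \mathbb P(T_m<a)\ \le\ \mathbb P(T_m\le a)\ \le\ \theta F_m(a)+1-\theta .$$

The number $F_m(a)$ lies between the same outer bounds, and so does $\mathbb P(L_m\le\ell)$ by (6). These bounds differ by $1-\theta\le(m-1)(1-c_t(a))$. $\square$

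**Soundness at finite $t$** Choose $m$ as in Prop. 1. If $p\ge p_c$, then $\mathsf{Cert}\subset\{T_m\le-\log p_c\}$ by (6). The implemented test therefore satisfies

$$\mathbb P(\mathsf{Cert})\ \le\ \alpha+(m-1)(1-\delta p_c)^t\qquad\text{for all }p\ge p_c.\tag{9}$$

**Mode of convergence** The rate in (8) depends on the threshold $a$, exactly as in the proof of Tit et al. [2021]. Appendix A shows that no exponential bound holds uniformly in $a$.

## 5 Conclusion

The cancellation (5) gives the Poisson law, the error probabilities of the test and, with Lemma 1, the convergence of the implemented algorithm. Two limitations of the original result remain. 1) The rate is pessimistic: (9) is informative only when $t$ is at least of order $1/(\delta p_c)$, so it does not explain the good results observed with small $t$. 2) Condition (7) excludes the autoregressive Gaussian proposal on the whole space. Tit et al. [2021, App. E] sketch an extension to that case under further assumptions. It is not part of their Proposition 4, and we do not prove it.

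## A Appendix: The rate is not uniform in the threshold

This example is not used in the proofs above. Take $N=m=2$ and $K_s(\mathbf x,\cdot)=\pi_0$, which is reversible and satisfies (7) with $\delta=1$.

The level $T_1$ has density $2e^{-2u}$. Given $T_1=u$, the $Y$-value of the survivor exceeds $u$ by an exponential variable of rate 1. Independently of this excess, all $t$ proposals are rejected with probability $(1-e^{-u})^t$. In that case the new particle is a copy of the survivor, and $T_2-u$ is exponential of rate 1. Otherwise the new particle is an independent exact sample, and $T_2-u$ is exponential of rate 2. Therefore

$$F_2(a)-\mathbb P(T_2\le a)=\int_0^a2e^{-2u}(1-e^{-u})^t\big(e^{-(a-u)}-e^{-2(a-u)}\big)\,du .$$

Let $t\ge2$ and $a=\log t+2$. The integrand is non-negative, and on $[\log t,\log t+1]$ it is at least $2e^{-2}t^{-2}\cdot\frac14\cdot(e^{-2}-e^{-4})$. Hence

$$\sup_{a\ge0}\big|\mathbb P(T_2\le a)-F_2(a)\big|\ \ge\ \frac1{200\,t^2}.$$
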